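# A nearly quadratic time algorithm and tight lower bounds for real-time recurrent learning

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Real-time recurrent learning calculates the exact gradient of a recurrent neural network in one scan of the input, with memory independent of the sequence length. For $M$ fully connected units it takes $O(M^4)$ time per sequence position. This was lowered to $O(M^3)$ by 1992. Back-propagation through time takes only $O(M^2)$, but has to store or revisit the past. It has remained open whether an exact one-scan algorithm can approach this speed, and whether it can use less than cubic memory.

**Methods and results:** We start from the weighted path sums with which Miklós and Meyer train hidden Markov models. Suppose that a gradient is required once every $\Delta$ positions. We give an exact algorithm with $O(M^3/\Delta+M^{2.3})$ time per position and $O(M^3)$ memory. For every $\varepsilon>0$, a variant takes $O(M^{2+\varepsilon})$ time per position and memory polynomial in $M$, once $\Delta$ exceeds a fixed power of $M$.

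Conversely, we prove that for almost all weights, exact arithmetic algorithms need $\Omega(M^3/\Delta)$ time per position and $\Omega(M^3)$ memory. This holds already for two layers with element-wise recurrence. We also determine, up to the word length, the best worst-case accuracy of an approximate algorithm with a given amount of memory.

**Conclusions:** Exact real-time recurrent learning takes $\Theta(M^3/\Delta)$ time per position for all $\Delta\le M^{0.7}$. Cubic time is unavoidable if a gradient is required at every position. The restriction to one scan, by itself, costs at most a factor $M^\varepsilon$ over back-propagation.

## Background

A recurrent neural network with $M$ units and $O(M^2)$ weights is usually trained by following the gradient of a loss accumulated along a sequence. For a sequence of length $L$, there are two classical ways to obtain this gradient.

(1) Back-propagation through time [1] stores the states of the network and visits them in reverse. It takes $O(M^2)$ time per position and $O(LM)$ memory for the states. Checkpointing [2] saves memory, but needs repeated access to the input.

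(2) Real-time recurrent learning (RTRL) [3] carries the derivatives of the current state along the sequence. It can be used on an unending stream, but takes $O(M^4)$ time per position and $O(M^3)$ memory.

The block algorithm of Schmidhuber [4] and of Williams and Zipser [5] reduces the time in (2) to $O(M^3)$, as does the Green's function method [6]. To our knowledge, these are still the best published bounds for exact algorithms on fully connected networks.

Later work has mainly followed two routes. The first replaces the gradient by an estimate, such as the unbiased estimates of [7–9]. The estimate in [9] is optimal within a class of Kronecker-sum approximations. The second route lets each unit feed back only to itself. Exact RTRL is then cheap for one layer, but no cheap exact method is known for several layers [10, 11]. These results leave open what an arbitrary algorithm can achieve.

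We approach this question through the linear memory algorithm of Miklós and Meyer [12] for hidden Markov models (HMMs). They replace the backward scan by a forward recursion for a sum over state paths, in which each path is weighted by how often it uses a given parameter. Related recursions are known in filtering theory, see [13]. We use three properties of these sums:

- They are all propagated by the same transition matrix. The position in the sequence enters this propagation only through a diagonal scaling. This leads to our faster algorithm.
- Together with the forward values, they contain everything about the past that a later gradient can depend on. We show that in a neural network $\Omega(M^3)$ of them vary independently, which leads to our lower bounds.
- Any $c$ parameters can be treated on their own in $O(Mc)$ memory. We show that choosing them at random is an essentially optimal approximation.

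## Methods and results

### Real-time recurrent learning

A network has a state $h_t\in\mathbb R^N$, where $N=O(M)$, which evolves as

$$h_0=0,\qquad h_t=F(h_{t-1},x_t;\theta_t).$$

The state and the input $x_t$ each consist of a bounded number of vectors in $\mathbb R^M$. The weights $\theta_t$ consist of a bounded number of $M\times M$ matrices, with $P$ entries in total. The map $F$ is a fixed list of instructions of two kinds:

- $v=Wu$, where $W$ is a weight matrix;
- $v$ is a differentiable, coordinate-wise function of one or two earlier vectors.

This includes the standard network

$$h_t=\tanh(Wh_{t-1}+Ux_t),\tag{1}$$

as well as LSTM and GRU networks and stacks of a bounded number of such layers.

Position $t$ incurs a loss which depends on $h_t$ and a target $y_t$. Its derivative with respect to $h_t$ is a row vector $g_t$, which we assume can be calculated in $O(M^2)$ time. We count operations on real numbers as time and stored numbers as memory. The coordinate-wise functions and their derivatives cost $O(1)$ per coordinate. Time per position means total time divided by $L$.

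The sequence is read once, in *blocks* of $\Delta$ positions. The weights are constant within a block and may change arbitrarily between blocks. Let $J_t$ be the $N\times P$ derivative of $h_t$ with respect to a perturbation added to all of $\theta_1,\dots,\theta_t$. After reading a block, and before reading the next one, the algorithm has to write

$$G=\sum_{t\text{ in the block}}g_tJ_t .$$

For constant weights, this is the exact, untruncated gradient of the block's loss. For changing weights, it is the usual RTRL update [3]. The case $\Delta=1$ is the original setting of RTRL.

#### Gradient calculation using weighted path sums

Let $A_t$ and $B_t$ be the derivatives of $F$ at position $t$ with respect to the state and the weights. The chain rule gives

$$J_0=0,\qquad J_t=A_tJ_{t-1}+B_t.\tag{2}$$

The forward algorithm of an HMM is a network in our sense. Differentiating a path probability with respect to a transition probability, and then multiplying by that transition probability, weights the path by its number of uses of the transition. For an HMM, the columns of Equation 2 are therefore, up to these factors, the recursions of [12].

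Writing $A_{b,s}=A_bA_{b-1}\cdots A_{s+1}$ and $A_{b,b}=I$, we obtain for $a<b$

$$J_b=A_{b,a}J_a+\sum_{s=a+1}^{b}A_{b,s}B_s.\tag{3}$$

#### Gradient calculation using the block algorithm

The *record* of position $s$ consists of all vectors calculated by $F$, the derivatives of its coordinate-wise instructions, and $g_s$. It has size $O(M)$ and is obtained in $O(M^2)$ time. Whenever we keep records, we also keep the weights of their blocks.

Let $Y$ be a matrix with $N$ columns. A *backward step* at position $s$ runs through the instructions in reverse and calculates $Y^v=Y\,\partial h_s/\partial v$ for every vector $v$. An instruction $v=Wu$ adds $Y^vW$ to $Y^u$. A coordinate-wise instruction only requires scaling columns and adding. The step yields $YA_s$. It also determines $YB_s$, whose entry in row $i$ and in the column of the weight $W_{jk}$ is

$$\sum_{\text{instructions }v=Wu}Y^v(i,j)\,u_s(k),\tag{4}$$

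where $u_s$ is the value of $u$ at position $s$.

The block algorithm [4, 5] rests on the fact that $J$ need not be kept up to date.

**Lemma 1:** Given $J_a$ and the records of the interval $(a,b]$, the sum $\sum_{t\in\mathcal I}g_tJ_t$ can be calculated for any $\mathcal I\subseteq(a,b]$ in $O((b-a)M^2+M^3)$ time and $O(M^2)$ additional memory.

**Proof:** Replace $g_t$ by zero for $t\notin\mathcal I$. Put $\lambda_b=g_b$ and $\lambda_{s-1}=\lambda_sA_s+g_{s-1}$. By Equation 2, the required sum is $\lambda_aJ_a+\sum_{s=a+1}^b\lambda_sB_s$. The first term costs $O(M^3)$. Each other term needs one backward step with a single row and one evaluation of Equation 4, at a cost of $O(M^2)$. $\Box$

The expensive part is to advance $J$ with Equation 3. This takes a backward step with $N$ rows at every position, and thus $O(M^3)$ time per position. Substituting fast multiplication of square matrices would give $O(M^{2.372})$. To go further, we have to reorganise the calculation.

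#### Gradient calculation using the new algorithm

Let $\omega(\alpha,\beta,\gamma)$ be the exponent for multiplying an $M^\alpha\times M^\beta$ matrix by an $M^\beta\times M^\gamma$ matrix. We use the following published results.

- **(F1)** The function $\omega$ is symmetric and convex, and $\omega(1,1,r)\ge r+1$ [14].
- **(F2)** $\omega(1,1,1)<2.372$, $\ \omega(1,1,2)<3.251$ and $\omega(1,1,0.32)=2$ [15].
- **(F3)** $\omega(1,1,r)-r\to1$ as $r\to\infty$ [14].

For fixed positive rational arguments and any $\varepsilon>0$, the product takes $O(M^{\omega(\alpha,\beta,\gamma)+\varepsilon})$ time. It needs memory proportional to the size of the three matrices, because a fixed bilinear algorithm can be applied recursively to one sub-product at a time, and the sizes decrease geometrically. We write $\mu(n_1,n_2,n_3)$ for the time needed to multiply an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix.

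By (F3), one matrix can be applied to a sufficiently large batch of vectors at a cost of $M^{1+\varepsilon}$ per vector. Consecutive backward steps do not form such a batch, since each needs the result of the previous one. Steps in different parts of a block do, since they use the same weight matrices and differ only in their scalings. The next lemma exploits this with the three-stage pattern familiar from parallel prefix calculations [16].

**Lemma 2:** Let the weights be constant on $(a,b]$, and divide this interval into $p$ strips of length at most $\ell$. Let $X$ be an $N\times N$ matrix. Given the records, we can calculate $XA_{b,a}$ and carry out the backward step on $XA_{b,s}$ at every position $s\in(a,b]$ in

$$O\big(\ell\,\mu(pM,M,M)+p\,\mu(M,M,M)\big)$$

time and $O(pM^2)$ working memory. The results appear in $\ell$ rounds of at most $p$ positions each.

**Proof:** Let $a=b_0\le b_1\le\dots\le b_p=b$ be the ends of the strips.

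(1) Place an identity matrix at the right end of every strip. In each round, make one backward step in every unfinished strip, handling the same instruction in all strips at once. For an instruction $v=Wu$, stack the matrices $Y^v$ of the strips and multiply the stack by $W$. This costs $O(\mu(pM,M,M))$. Coordinate-wise instructions are handled strip by strip, at a total cost of $O(pM^2)$. After $\ell$ rounds we have all the matrices $A_{b_q,b_{q-1}}$.

(2) Starting from $XA_{b,b_p}=X$, calculate

$$XA_{b,b_{q-1}}=(XA_{b,b_q})\,A_{b_q,b_{q-1}}\qquad(q=p,\dots,1).$$

This takes $p$ square products and ends with $XA_{b,a}$.

(3) Repeat stage (1), but start strip $q$ with $XA_{b,b_q}$. By induction along the strip, the matrix entering the backward step at position $s$ is $XA_{b,s}$.

Each stage holds a bounded number of matrices of size $O(M^2)$ per strip. $\Box$

**Theorem 1:** For every $\Delta\ge1$, the gradients of all blocks can be calculated exactly in one scan, in $O(M^3/\Delta+M^{2.3})$ time per position and $O(M^3)$ memory.

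**Proof:** If $\Delta\le M$, call each block a *piece*. Otherwise divide each block into $\lceil\Delta/M\rceil$ pieces of nearly equal length. Every piece has length at most $M$, and there are $O(1/\Delta+1/M)$ pieces per position.

The algorithm keeps $J_a$ for some earlier position $a$, initially $a=0$, and the records since $a$. At the end $b$ of a piece, it uses Lemma 1 to add the contribution of that piece to $G$. If $b-a\ge M$, it then calculates $J_b$, discards the records and sets $a=b$.

(1) We always have $b-a<2M$. Lemma 1 therefore costs $O(M^3)$ per piece.

(2) To calculate $J_b$, apply Lemma 2 to the pieces of $(a,b]$ from right to left. A piece $(a',b']$ receives $X=A_{b,b'}$ and passes on $A_{b,a'}$.

Let $p=\lceil M^{0.6}\rceil$. A piece of length $n<p$ is treated as a single strip, at a cost of $O(nM^{2.372})=O(M^3)$. A piece of length $n\ge p$ is divided into $p$ strips of length at most $2n/p$. By (F1) and (F2),

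$$\omega(1.6,1,1)<0.4\cdot2.372+0.6\cdot3.251<2.9 .$$

Such a piece thus costs $O((n/p)M^{2.9}+pM^{2.372})=O(nM^{2.3}+M^3)$.

(3) Store the matrices $Y_s^v$ obtained in (2), where $Y_s=A_{b,s}$. By Equation 4, the sum in Equation 3 is obtained by calculating

$$\sum_{s=a+1}^bY_s^v(i,j)\,u_s(k)\qquad\text{for all }i,j,k\tag{5}$$

for each instruction $v=Wu$. This is a matrix product with row index $(i,j)$, inner index $s$ and column index $k$. Its dimensions are $O(M^2)$, $O(M)$ and $M$, so it costs $O(M^{3.251})$. The product $A_{b,a}J_a$ obeys the same bound. Both are needed at most once in $M$ positions.

Adding the costs in (1) to (3) gives the time bound. The matrix $J_a$, the matrices $Y^v_s$, the weights of at most $2M$ blocks and the working space each occupy $O(M^3)$ memory. $\Box$

Longer blocks allow larger batches.

**Theorem 2:** Let $r\ge2$ be an integer, $\varepsilon>0$ and $\Delta\ge M^r$. The gradients of all blocks can be calculated exactly in one scan, in

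$$O\big(M^{\omega(1,1,r)-r+1+\varepsilon}\big)$$

time per position and $O(M^{r+1})$ memory. In particular, for every $\varepsilon>0$ there is an $r$ for which the time per position is $O(M^{2+\varepsilon})$.

**Proof:** Divide each block into $\lceil\Delta/M^r\rceil$ pieces of nearly equal length. Their lengths are $\Theta(M^r)$ and at most $M^r$. After every piece, apply Lemma 1 and advance $J$. Put $C=M^{\omega(1,1,r)+\varepsilon}$, so that $C\ge M^{r+1}$.

(1) Use Lemma 2 with $X=I$, $p=M^{r-1}$ and $\ell=M$. This costs $O(MC+M^{r+2})=O(MC)$.

(2) After each round, add the terms of its positions to the sums in Equation 5 and discard their matrices $Y_s^v$. This takes a bounded number of products with dimensions $O(M^2)$, $M^{r-1}$ and $M$. Since

$$(2,r-1,1)=\tfrac{r-2}{r-1}\,(1,r,1)+\tfrac1{r-1}\,(r,1,1),$$

(F1) gives $\omega(2,r-1,1)\le\omega(1,1,r)$. The $M$ rounds together cost $O(MC)$.

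(3) The records and Lemma 1 cost $O(M^{r+2})$, and $A_{b,a}J_a$ costs $O(M^4)$. Both are $O(MC)$.

Dividing $MC$ by the length of a piece gives the time bound. The records and all matrices used have size $O(M^{r+1})$. The last statement follows from (F3). $\Box$

For short blocks, we can also retain a separate gradient and a separate weight update for every position.

**Corollary 1:** Let $\Delta\le M^{0.32}$, and allow the weights to change at every position. All the individual gradients $g_tJ_t$ of a block can be written at the end of that block, in $O(M^{3+\varepsilon}/\Delta)$ time per position and $O(M^3)$ memory.

**Proof:** In Theorem 1, always use a single strip. This does not require constant weights, and advances $J$ in $O(M^{2.372})$ time per position. Run Lemma 1 with $\Delta$ rows, one for each position of the block. Its backward steps, its product with $J_a$ and its sums of the form (5) each split into $O(M)$ products with dimensions $\Delta$, $O(M)$ and $O(M)$. By (F2), they cost $O(M^{3+\varepsilon})$ per block. $\Box$

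### Lower bounds for exact algorithms

We now consider Equation 1 with $M$ units and $M$ inputs. An *architecture* specifies which entries of $W$ and $U$ are weights. The other entries are fixed at zero. We say that it *contains an $m$-stack* if it has $2m$ inputs, $2m$ lower units and $m$ further, upper units such that the weights include

- all connections from these inputs to the lower units,
- all connections from the lower units to the upper units, and
- a self-loop at every upper unit.

The fully connected network contains an $m$-stack with $m=\lfloor M/3\rfloor$. A network of two equally wide layers with element-wise recurrence contains one with $m=\Omega(M)$. The loss at position $t$ is $\frac12\sum_i(h_t(i)-y_t(i))^2$, summed over the upper units.

We use the following *reference weights*. Divide the $2m$ inputs into $m$ control inputs and $m$ data inputs, with values $\kappa_s$ and $d_s$ at position $s$. Arrange the lower units in pairs $j^+,j^-$. Control input $j$ feeds $j^+$ with weight $1$ and $j^-$ with weight $-1$. Every lower unit feeds upper unit $i$ with weight $f(i)$, and the upper units are connected by a matrix $K$. All other weights, including those of the data inputs, are zero.

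The outputs of each pair cancel. The upper units therefore stay at zero, where $\tanh'=1$. For the weight from data input $k$ to unit $j^\pm$, Equation 2 gives the path sum

$$\frac{\partial h_{t+1}(i)}{\partial U(j^\pm,k)}=\sum_{s=1}^t(K^{t-s}f)(i)\;\tanh'(\kappa_s(j))\;d_s(k)\tag{6}$$

at upper unit $i$. Below, $\rho=\tanh'(1)\in(0,1)$, $\mathbf 1$ is the all-ones vector and $e_q$ is the $q$th unit vector.

**Lemma 3:** Let the architecture contain an $m$-stack. For Lebesgue-almost all constant weights and every $t\ge m^2$, the derivative of the upper rows of $J_{t+1}$ with respect to $(x_1,\dots,x_t)$ has rank at least $m^3$ on a dense open set of input sequences.

**Proof:** (1) Take the reference weights with $f=\mathbf 1$ and with $K$ diagonal, its entries distinct and non-zero. Divide the last $m^2$ positions up to $t$ into $m$ phases of length $m$. In phase $q$, use the control vector $\mathbf 1-e_q$. The vector of values $\tanh'(\kappa_s(j))$ is then $\rho\mathbf 1+(1-\rho)e_q$. These $m$ vectors form a basis, as their matrix has the non-zero eigenvalues $1-\rho$ and $1-\rho+m\rho$.

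Within one phase, the vectors $K^{t-s}f$ also form a basis, by the Vandermonde determinant. The $m^2$ tensor products $K^{t-s}f\otimes\tanh'(\kappa_s)$ are hence linearly independent. For each $k$, Equation 6 is thus an invertible affine function of the $m^2$ values $d_s(k)$ in these phases, and it does not involve the other data inputs. This exhibits a non-zero minor of order $m^3$.

(2) This minor is a real-analytic function of the weights and the inputs. The zero set of a non-zero analytic function on a Euclidean space is closed and has measure zero. With the inputs of (1), the minor is therefore non-zero for almost all weights. For each such choice of weights, it is non-zero on a dense open set of inputs. Finally, the union over $t$ of the exceptional sets of weights still has measure zero. $\Box$

An *arithmetic algorithm* is a deterministic program with real registers. One operation reads an input number, writes an output number, or applies a function to at most two registers or constants. The function may be the sign, the floor, or any continuously differentiable function with an open domain. Branches and addresses are determined by integer-valued registers. We assume that the worst-case running time is finite for each $L$. The program may depend on the weights in any way.

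The algorithms above are of this kind. The following proof counts independent quantities, as do the classical lower bounds for evaluation with preconditioning [17] and for dynamic algebraic problems [18].

**Theorem 3:** Let the architecture contain an $m$-stack. For almost all constant weights, every exact arithmetic algorithm has the following properties on some non-empty open set of inputs and targets of any given length $L>m^2$ divisible by $\Delta$.

- It uses at least $m^3$ registers.
- It performs at least $m^3/2$ operations in every block that starts after position $m^2$, however much memory it has.

**Proof:** (1) By Lemma 3, there is an open ball of inputs and targets on which the rank bound holds for all $t$ with $m^2\le t<L$. Follow the program on this ball.

If the argument of a sign operation is not identically zero, shrink the ball so that its sign is constant. If the argument of a floor operation takes a non-integer value, shrink the ball so that its floor is constant. In the remaining cases the result is already constant, by continuity.

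By induction, all register contents are continuously differentiable functions on the current ball. Those with integer values are constant, and so are the branches and addresses. After finitely many steps, we have a ball on which the program performs one fixed list of differentiable operations.

(2) Fix $t$ with $m^2\le t<L$. Let $\xi$ denote the inputs and targets up to position $t$, and $\eta$ the later ones. Consider the operations from the first reading of position $t+1$ until the gradient $G$ of its block has been written, and let $Q$ be their number. Let $z(\xi)$ list the previously stored values which they use. Its dimension is at most $2Q$, and at most the number of registers. By (1), we have locally

$$G(\xi,\eta)=\Phi(z(\xi),\eta)$$

for a continuously differentiable function $\Phi$.

(3) Fix $\eta$. Obtain $\eta_i$ from it by increasing the target $y_{t+1}(i)$ by a small $\delta>0$. This lowers $g_{t+1}(i)$ by $\delta$ and changes nothing else in the definition of $G$. Hence row $i$ of $J_{t+1}$ equals

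$$\frac{\Phi(z(\xi),\eta)-\Phi(z(\xi),\eta_i)}{\delta}.$$

All upper rows of $J_{t+1}$ are thus differentiable functions of $z(\xi)$. By the chain rule, their derivative with respect to $\xi$ has rank at most $\dim z$. Lemma 3 gives $\dim z\ge m^3$, which is the bound on memory. Taking $t+1$ to be the first position of a block gives the bound on time. $\Box$

The same proof applies to the individual gradients of Corollary 1. It also applies to two-layer networks in which the upper layer reads the current output of the lower layer instead of the previous one. In Equation 6, this only raises the exponent of $K$ by one and adds a term for $s=t+1$.

### Lower bounds for approximate algorithms

We now allow a randomised algorithm to return an estimate $\hat G$ of the gradient $G$ of the total loss. It reads the sequence once and retains at most $S$ bits from one position to the next. Its running time is unrestricted, and it has free access to the weights and to its random bits. We measure its accuracy by the cosine of the angle between $\hat G$ and $G$, taken to be zero if $\hat G=0$. The proof uses the standard information argument for the index problem in one-way communication, see [19].

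**Theorem 4:** Let $m=\lfloor M/3\rfloor\ge1$. There is a fully connected network with weights in $\{-1,0,1\}$ such that every such algorithm has an input of length $4m^2+2m+1$ with $G\ne0$ and

$$\mathbb E\cos^2(\hat G,G)\le\frac{3S}{m^3}+\frac2{m^2}.$$

If the estimate is unbiased and $S\ge m$, then $\mathbb E\|\hat G\|^2\ge\dfrac{m^3}{5S}\|G\|^2$ on this input.

**Proof:** (1) *The input.* Take the reference weights with $f=e_1$ and with $K$ the cyclic shift. Put $H=2m^2+m$ and $t=2H$. Define $i(s)$ by $K^{t-s}e_1=e_{i(s)}$. Any $m$ consecutive positions give each value of $i(s)$ exactly once.

Let $\beta(i,j,k)$ be an array of $m^3$ independent uniform signs. The first $H$ positions consist of $m$ phases, followed by $m$ zero inputs. Phase $q$ has

- $m$ positions with control vector $\mathbf 1-e_q$ and data $\beta(i(s),q,\cdot)$, followed by
- $m$ positions with control vector $\mathbf 1$ and data $-\beta(i(s),q,\cdot)$.

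The next $H$ positions repeat the first $H$ with the control vectors negated. The last input is zero, as are all inputs outside the stack. All targets are zero, except that $y_{t+1}=-e_i$ for an independent uniform index $i$. The gradient $G$ is then row $i$ of $J_{t+1}$.

(2) *The gradient.* In Equation 6, phase $q$ contributes $(1-\rho)\beta(i,j,k)$ if $q=j$, and zero otherwise. As $\tanh'$ is even, both halves contribute equally. The entry of $G$ for $U(j^\pm,k)$ is therefore $2(1-\rho)\beta(i,j,k)$.

All other entries vanish. To see this, write the entry of a connection as a sum over $s$ of the value it carries at position $s$ times a coefficient. This coefficient is the derivative of $h_{t+1}(i)$ with respect to the total input of the receiving unit at position $s$. For an upper unit it has period $m$ in $s$. For a lower unit it agrees at $s$ and $s+H$ for $1\le s\le H$. For a unit outside the stack it is zero. There are three cases.

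(i) Connections from data inputs to upper units cancel within each phase.

(ii) Connections from control inputs or lower units carry opposite values at $s$ and $s+H$, and so cancel between the halves. The zero inputs at the end of each half ensure that the connections from lower units carry zero at $s=1$, $H+1$ and $2H+1$.

(iii) Connections from all other sources carry zero.

(3) *The information bound.* Write $\beta_i=\beta(i,\cdot,\cdot)$. By (2), $G$ is a positive multiple of two copies of $\beta_i$. Hence

$$\cos(\hat G,G)=\langle\varphi_i,\beta_i\rangle/m,$$

where $\varphi_i$ is the sum of the two corresponding parts of $\hat G/(\sqrt2\,\|\hat G\|)$, or zero if $\hat G=0$. In either case $\|\varphi_i\|\le1$.

Fix the random bits of the algorithm, and let $Z$ be its memory after position $t$. For each $i$, the vector $\varphi_i$ is a function of $Z$. Since the $\beta_i$ are independent, their mutual informations with $Z$ satisfy

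$$\sum_iI(\beta_i;Z)\le I(\beta;Z)\le S\ln2 .$$

For a fixed $\varphi$ with $\|\varphi\|\le1$ and an independent standard normal variable $\nu$, the inequality $\cosh x\le e^{x^2/2}$ gives

$$\mathbb E\,e^{\langle\varphi,\beta_i\rangle^2/4}=\mathbb E\,e^{\nu\langle\varphi,\beta_i\rangle/\sqrt2}\le\mathbb E\,e^{\nu^2/4}=\sqrt2 .$$

We now use the relative entropy inequality $\mathbb E_{\mathcal P}\psi\le D(\mathcal P\|\mathcal Q)+\ln\mathbb E_{\mathcal Q}e^\psi$. Take $\mathcal P$ to be the joint law of $(\beta_i,Z)$ and $\mathcal Q$ the product of its marginals. This yields

$$\mathbb E\langle\varphi_i,\beta_i\rangle^2\le4I(\beta_i;Z)+2\ln2 .$$

Averaging over $i$ and over the random bits, we obtain

$$\mathbb E\cos^2(\hat G,G)\le\frac{4S\ln 2}{m^3}+\frac{2\ln2}{m^2}.$$

Some choice of $\beta$ and $i$ is no larger than this average, which proves the first claim.

(4) *Unbiased estimates.* On this input, the Cauchy–Schwarz inequality gives

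$$\|G\|=\mathbb E\big[\|\hat G\|\cos(\hat G,G)\big]\le\big(\mathbb E\|\hat G\|^2\big)^{1/2}\big(\mathbb E\cos^2(\hat G,G)\big)^{1/2}.$$

For $S\ge m$, the last expectation is at most $5S/m^3$. $\Box$

The bound is attained, up to the word length, by treating only a random subset of the parameters, as suggested for HMMs in [12]. Choose $c$ of the $P$ weights uniformly, and propagate only their columns of Equation 2. This stores $O(Mc)$ numbers. Return the corresponding entries of $G$ multiplied by $P/c$, and zero elsewhere. Each weight is chosen with probability $c/P$. The estimate is therefore unbiased, and for every $G\neq0$

$$\mathbb E\cos^2(\hat G,G)=\frac cP,\qquad\mathbb E\|\hat G\|^2=\frac Pc\,\|G\|^2 .$$

Since $P=\Theta(M^2)$, these are the orders in Theorem 4, with stored numbers in place of bits.

For fully connected networks and long sequences, we have thus obtained

- $\Theta(M^3/\Delta)$ time per position and $\Theta(M^3)$ memory, if $\Delta\le M^{0.7}$;
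- $O(M^{2.3})$ time for all larger $\Delta$, and $O(M^{2.251})$ time if $\Delta\ge M^2$, both with the optimal $\Theta(M^3)$ memory;
- $O(M^{2+\varepsilon})$ time and polynomial memory, if $\Delta\ge M^{r}$ for a constant $r$ depending on $\varepsilon$;
- a best worst-case squared cosine of order $S/M^3$, up to the word length, for estimates with memory $M\le S\le M^3$.

## Discussion and Conclusions

Real-time recurrent learning combines two demands: the past must not be revisited, and each gradient must be available at once. Our results separate their costs. The first demand forces cubic memory, but is compatible with a running time within a factor $M^\varepsilon$ of back-propagation. The second forces cubic time, even if the whole past is stored. The cubic bound known since 1992 is therefore optimal for $\Delta=1$, and can be improved as soon as $\Delta$ grows with $M$.

The lower bounds have explicit constants. A fully connected network with $3000$ units and $3000$ inputs has $1.8\cdot10^7$ weights. For almost all values of these weights, an exact one-scan algorithm has to store at least $10^9$ numbers and perform at least $5\cdot10^8$ operations per gradient on long sequences.

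Theorem 3 also accounts for the difficulty with several layers reported in [10, 11]. For tanh units, element-wise recurrence gives no asymptotic saving in memory, or in time for $\Delta\le M^{0.7}$, once there is a second layer. Theorem 4 shows that any unbiased method which stores $O(M^2)$ numbers of $w$ bits has a relative second moment of $\Omega(M/w)$ in the worst case. The network in its proof has a long memory, so better estimates remain possible for networks that forget quickly.

Our algorithms also apply to the forward algorithm of a fully connected HMM over a fixed alphabet. There, the direct one-scan calculation of all expected counts takes $O(M^4)$ time per letter [12, 13]. Theorem 2 reduces this to $O(M^{2+\varepsilon})$ on long sequences, with memory independent of their length.

Three limitations remain. First, the upper bounds count exact arithmetic operations and rely on fast matrix multiplication with very large constants, so we claim no practical speed-up. The power of $M$ in the memory bound of Theorem 2 also grows as $\varepsilon$ decreases. Second, the lower bound on time concerns exact arithmetic algorithms only. Third, we have not determined the optimal time exponent for $\Delta=M^\delta$ with fixed $\delta>0.7$. If $\omega(1,1,1)=2$, the algorithm of Theorem 1 with single strips takes $O(M^3/\Delta+M^{2+\varepsilon})$ time per position for every $\Delta$. We do not know whether this can be reached without that assumption.
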